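# A three-point proof of a covariance inequality for quadrant dependent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** For quadrant dependent random variables with bounded densities, the uniform distance between the joint distribution function and the product of the marginal ones is controlled by the cube root of the Hoeffding covariance. We derive Matuła's form of this inequality from a single identity, obtained by ordering three points in a quadrant. We also lower the constant and shorten the proof of the companion inequality for densities under a Lipschitz condition.

*Mathematics Subject Classification:* 60E15, 62H20.

*Key words and phrases:* quadrant dependence, Hoeffding covariance, symmetrization.

## 1. Introduction

Limit theorems for positively or negatively dependent random variables (r.v.'s) often require a bound for the covariance of two indicators in terms of the covariance of the variables themselves. For r.v.'s $X,Y$ with distribution functions $F_X,F_Y$, the quantity to be bounded is
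$$H(x,y)=H_{X,Y}(x,y)=P(X\le x,\ Y\le y)-F_X(x)F_Y(y).$$
Following Lehmann [4], we call $X,Y$ positively quadrant dependent (PQD) if $H\ge0$ everywhere, and negatively quadrant dependent (NQD) if $H\le0$ everywhere. Their Hoeffding covariance is $\operatorname{Cov}_H(X,Y)=\iint H(s,t)\,ds\,dt$, which equals $EXY-EX\,EY$ whenever these expectations are finite (see [4]). Since $H$ has constant sign, PQD and NQD r.v.'s satisfy
$$|\operatorname{Cov}_H(X,Y)|=\iint|H(s,t)|\,ds\,dt. \tag{1}$$
Integrals without limits extend over the whole line or plane. When $X,Y$ have densities $f_X,f_Y$, we write $a=\|f_X\|_\infty$ and $b=\|f_Y\|_\infty$ for their essential suprema.

Cube-root bounds for associated r.v.'s with bounded densities and finite variances are due to Bagai and Prakasa Rao [1] and Roussas [9]. Matuła [5, Theorem 1] proved that PQD or NQD r.v.'s with bounded densities and finite Hoeffding covariance satisfy
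$$\sup_{x,y}|H(x,y)|\le C\,|\operatorname{Cov}_H(X,Y)|^{1/3},\qquad C^3=\tfrac{27}{4}(a+b)^2. \tag{2}$$
His proof bounds $H$ from below on a square, estimates the error, optimizes the side of the square, and then reduces the NQD case to the PQD case. The shortest argument of this local kind that we know shows that $H$ is Lipschitz and computes the volume of a pyramid under the graph of $|H|$. It gives $C^3=\frac32ab$, a constant that we attribute from memory to [6]; see also [7]. For associated square integrable r.v.'s with bounded densities, Demichev [2] showed that $1/3$ may be replaced by any positive exponent below $1/2$, with a different constant (see also [3, Lemma 2.5]).

Our aim is to prove (2) with no local analysis. We express $H(x,y)^3$ exactly as an integral of $H$ and take absolute values (Theorem 1). The proof needs no Lipschitz estimate, choice of neighbourhood, optimization or distinction between the two signs. The remaining results are supplements. Theorem 2 gives $C^3=\frac38ab$ under the hypotheses of (2), Theorem 3 treats the density inequality of [5], and Section 3 contains two consequences.

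## 2. Inequalities

**Theorem 1.** *Let $X$ and $Y$ be r.v.'s with densities $f_X$ and $f_Y$. Then for all $x,y\in\mathbb R$*
$$|H(x,y)|^3\le24\iint|H(s,t)|\,f_X(s)f_Y(t)\,ds\,dt. \tag{3}$$
*In particular, if $X,Y$ are PQD or NQD with bounded densities and finite Hoeffding covariance, then*
$$\sup_{x,y}|H(x,y)|\le\big(24\,ab\,|\operatorname{Cov}_H(X,Y)|\big)^{1/3}. \tag{4}$$

**Proof.** Let $\nu=P_{X,Y}-P_X\otimes P_Y$ be the joint law minus the product of the marginal laws, and let $Q(x,y)=(-\infty,x]\times(-\infty,y]$. Then $H(x,y)=\nu(Q(x,y))$. Also $|\nu|\le P_{X,Y}+P_X\otimes P_Y$, and the latter measure has marginal densities $2f_X$ and $2f_Y$.

The number $H(x,y)^3$ is the $\nu^{\otimes3}$-measure of the set of triples of points $z_i=(x_i,y_i)$, $i=1,2,3$, in $Q(x,y)$. Ties $x_i=x_j$ or $y_i=y_j$ form a null set, because the marginals of $|\nu|$ have no atoms. Of the six orderings of a triple without ties, exactly one has *$z_1$ highest and $z_2$ to the right of $z_3$*. Up to ties, the triples so ordered are those with
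$$z_1\in Q(x,y),\qquad z_2\in Q(x,y_1),\qquad z_3\in Q(x_2,y_1).$$
Since $\nu^{\otimes3}$ is invariant under permutations of the points, integrating out $z_3$ gives
$$H(x,y)^3=6\int_{Q(x,y)}\int_{Q(x,y_1)}H(x_2,y_1)\,\nu(dz_2)\,\nu(dz_1). \tag{5}$$
Take absolute values and extend both integrals to the plane. The integrand involves only one coordinate of each point, so we obtain (3), with $24=6\cdot2\cdot2$. Now (4) follows from (1). □

*Remark 1.* Since $24ab\le6(a+b)^2<\frac{27}{4}(a+b)^2$, inequality (4) contains (2). As in [5], neither moments nor a joint density are assumed. Identity (5) also explains the cube: one point supplies an ordinate, a second supplies an abscissa, and the third supplies the value of $H$ there.

Singling out the largest of $k$ points is the combinatorial form of the rule $d(g^k)=kg^{k-1}dg$. Using this rule directly gives a second short proof, with a smaller constant. Differentiating a power and integrating one variable at a time is a classical device, familiar from the Gagliardo–Nirenberg inequalities (cf. [8]).

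**Theorem 2.** *Let $X$ and $Y$ be PQD or NQD r.v.'s with bounded densities and finite Hoeffding covariance. Then*
$$\sup_{x,y}|H(x,y)|\le\big(\tfrac38\,ab\,|\operatorname{Cov}_H(X,Y)|\big)^{1/3}. \tag{6}$$

**Proof.** Since $H_{X,-Y}(x,-y)=-H_{X,Y}(x,y)$, we may assume $H\ge0$. Fix $t$ and put $g=H(\cdot,t)$ and $p=F_Y(t)$. For $s<s'$,
$$g(s')-g(s)=P(s<X\le s',\ Y\le t)-p\,P(s<X\le s'),$$
so $g$ is Lipschitz and $-pa\le g'\le(1-p)a$ almost everywhere. As $g(\pm\infty)=0$ and $p(1-p)\le\frac14$, we have for $k=2,3$
$$g(x)^k=p\int_{-\infty}^xkg^{k-1}g'\,ds-(1-p)\int_x^\infty kg^{k-1}g'\,ds\le\frac{ka}{4}\int g^{k-1}\,ds.$$
The same holds in the second variable of $H$, with $b$ in place of $a$. Hence
$$H(x,y)^3\le\frac{3b}{4}\int H(x,t)^2\,dt\le\frac{3ab}{8}\iint H(s,t)\,ds\,dt.\qquad\square$$

*Remark 2.* For integer valued PQD or NQD r.v.'s, $H$ is constant on each square $[i,i+1)\times[j,j+1)$ with $i,j\in\mathbb Z$. Thus (1) gives $|\operatorname{Cov}_H(X,Y)|=\sum_{i,j}|H(i,j)|\ge\sup|H|$, which is Theorem 2 of [5].

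We next prove Theorem 3 of [5], with $2$ in place of the constant $3\sqrt[3]{4}$. Here we keep Matuła's idea of integrating over a square. The proof becomes shorter when the square is centred and its side is fixed from the start.

**Theorem 3.** *Let $X$ and $Y$ be r.v.'s with a joint density $f_{X,Y}$. Suppose that $\widetilde f(x,y)=f_{X,Y}(x,y)-f_X(x)f_Y(y)$ satisfies*
$$|\widetilde f(s,t)-\widetilde f(x,y)|\le L\big(|s-x|+|t-y|\big) \tag{7}$$
*for some $L>0$ and all $s,t,x,y\in\mathbb R$. Then*
$$\sup_{x,y}|\widetilde f(x,y)|\le2L^{2/3}\Big(\sup_{x,y}|H(x,y)|\Big)^{1/3}. \tag{8}$$

**Proof.** Suppose $m=|\widetilde f(x,y)|>0$, and let $S$ be the axis-parallel square with centre $(x,y)$ and side $m/L$. The right-hand side of (7) has mean $m/2$ over $S$, so the mean of $\widetilde f$ over $S$ has absolute value at least $m/2$. The integral of $\widetilde f$ over $S$ is the alternating sum of the values of $H$ at the four vertices. Therefore
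$$\frac{m^3}{2L^2}\le\Big|\iint_S\widetilde f(s,t)\,ds\,dt\Big|\le4\sup|H|.\qquad\square$$

Substituting (6) into (8) gives Corollary 1 of [5] with a smaller constant.

**Corollary 1.** *If the hypotheses of Theorems 2 and 3 both hold, then*
$$\sup_{x,y}|\widetilde f(x,y)|\le2L^{2/3}\big(\tfrac38\,ab\,|\operatorname{Cov}_H(X,Y)|\big)^{1/9}.$$

## 3. Applications

The consistency results for kernel density estimators in [5, Section 3] rest on Theorems 1 and 3 of that paper, so they can be based without change on Theorems 1 and 3 above. We record two other consequences.

In (3) the densities appear only as weights, so they need not be bounded. For earlier inequalities covering unbounded densities, see Matuła and Ziemba [7].

**Corollary 2.** *Let $1<p<\infty$ and $q=p/(p-1)$. If $X,Y$ are PQD or NQD r.v.'s with densities in $L^p(\mathbb R)$ and finite Hoeffding covariance, then*
$$\sup_{x,y}|H(x,y)|\le\big(K^q\,|\operatorname{Cov}_H(X,Y)|\big)^{1/(2q+1)},\qquad K=24\,\|f_X\|_p\|f_Y\|_p.$$

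**Proof.** We may assume that $h=\sup|H|$ is positive. By (3), Hölder's inequality and (1),
$$h^{3q}\le K^q\iint|H(s,t)|^q\,ds\,dt\le K^qh^{q-1}|\operatorname{Cov}_H(X,Y)|.$$
Divide by $h^{q-1}$. □

**Corollary 3.** *Let $X,Y$ be PQD or NQD r.v.'s with continuous distribution functions, and let $\rho=12\operatorname{Cov}(F_X(X),F_Y(Y))$ be their Spearman coefficient. Then*
$$\sup_{x,y}|H(x,y)|\le\big(|\rho|/32\big)^{1/3}.$$

**Proof.** The r.v.'s $U=F_X(X)$ and $V=F_Y(Y)$ are uniform on $[0,1]$, and $H_{U,V}(F_X(x),F_Y(y))=H_{X,Y}(x,y)$. Since $F_X$ and $F_Y$ take every value in $(0,1)$, the pair $U,V$ is also PQD or NQD. Apply Theorem 2 to it, with $a=b=1$. □
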